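\documentclass[a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand\R{\mathbb R}
\newcommand\Z{\mathbb Z}
\newcommand\E{\mathbb E}
\renewcommand\P{\mathbb P}
\newcommand\Var{\operatorname{Var}}
\newcommand\tr{\operatorname{tr}}
\newcommand\UN{\mathbf 1}
\newcommand\cE{\mathcal E}
\newcommand\cH{\mathcal H}
\newcommand\cA{\mathcal A}
\newcommand\lev{\mathcal L}

\title{Uniformly valid confidence regions for the anisotropy\\ of a smooth stationary Gaussian field from one excursion set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We observe one excursion set of a stationary Gaussian field on $\R^d$, $d\ge2$, inside a cube $T$. We ask how far the anisotropy read from its contours can be trusted when the threshold, the mean and the covariance are unknown. The field is only assumed to have $\mathcal C^2$ paths and a non-degenerate gradient.

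We first show that the image carries its own error bar. We define a statistic $\Delta$ of the image and prove that, with probability at least $1-\alpha$, the error of the contour method is at most $K\Delta$. The factor $K$, which we do not compute, depends only on $d$, $\alpha$ and an observed measure of how balanced the image is. The resulting confidence region is valid for every window size and every such field, ergodic or not.

We then let the window grow. The region shrinks to a point if the spectral measure has no atom outside the origin. If there is such an atom and $\alpha<1/2$, no uniformly valid region can shrink, even when the whole field is observed. If the covariance tends to zero, however slowly, the diameter is at most of the order of the error of the empirical gradient covariance of the fully observed field. In the plane this bound has an extra term $(\log|T|/|T|)^{1/2}$, which disappears when the covariance and its first two derivatives are integrable. We also obtain a randomized, asymptotically chi-squared test of quasi-isotropy that involves no unknown constant.
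\end{abstract}

\section{Introduction}

\subsection{Estimating anisotropy and certifying the estimate}

In many spatial data sets the values of the underlying field are lost, and one only knows where it exceeds some threshold. The contour method recovers the anisotropy of the field from the normals to the boundary of this set. It was introduced in the plane by Caba\~na \cite{cabana} and Wschebor \cite{wschebor}, and extended to every dimension by Aza\"is, Dalmao and De~Castro \cite{ADD}. For a Gaussian field, the law of the normal at a typical boundary point is free of the threshold, the mean and the variance.

Two further points are made in \cite{ADD}. The first is that isotropy can be tested without a model for the covariance. This rests on a central limit theorem that requires an integrable covariance and gives no guarantee at a given window size. The second is that one contour is almost as informative as the field itself. This is observed in simulations. Together they raise the question studied here: \emph{can one binary image certify the accuracy of its own estimate, with no hypothesis on the dependence, and can the certified accuracy be of the same order as under full observation?}

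There is reason to doubt it. A plane wave of tiny amplitude and huge frequency can carry any share of the variance of the gradient, while contributing a single random amplitude to the whole image. It shifts the estimate in the same way in all parts of the window, so comparing subwindows does not reveal it. One would like to look for it in a periodogram. But the Fourier coefficients of a binary image are not Gaussian, and nothing obvious prevents the rest of the field from cancelling the peak.

We answer the question with an inverse theorem. When the contour estimate from a balanced image is far off, then with high probability either the diffraction pattern of the normals is concentrated, or the image nearly coincides with many of its translates. The mechanism is monotonicity. Adding a function $h$ to the field enlarges the excursion set where $h>0$ and shrinks it where $h<0$. The correlation of the image with $h$ is therefore a monotone function of one Gaussian coordinate, and this rules out systematic cancellation. Our results are as follows.

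\begin{itemize}
\item \emph{A finite-sample error bound.} It holds uniformly over all stationary Gaussian fields with $\mathcal C^2$ paths and non-degenerate gradient, all thresholds and all cubic windows (Theorem~\ref{t:main}). Its constant is finite but is not computed.
\item \emph{The exact range of uniformly valid inference.} The resulting region shrinks whenever the spectral measure has no atom outside the origin. In all other cases no uniformly valid region with coverage above $1/2$ does (Theorem~\ref{t:iff}).
\item \emph{The rate of full observation.} If the covariance vanishes at infinity, the diameter is at most of the order of the error of the gradient-covariance oracle of \cite{ADD}. For $d=2$ there is an additional logarithmic term, which is absent under the integrability assumption of \cite{ADD} (Theorem~\ref{t:rate}).
\item \emph{A randomized chi-squared test.} It needs neither the constant nor a partition of the window, and its asymptotic calibration is uniform over the null hypothesis (Corollary~\ref{c:chi}).
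\end{itemize}

\subsection{Outline}

Section~\ref{s:frame} sets up the model and Section~\ref{s:old} reviews earlier work. Section~\ref{s:def} defines the error bar, and Section~\ref{s:valid} proves its validity. Sections~\ref{s:cons} and~\ref{s:rate} study its size, and Section~\ref{s:test} turns to testing. Section~\ref{s:disc} discusses the limits of the results. Two spectral calculations are left to the appendix.

\subsection{Notation, assumption and framework}\label{s:frame}

Throughout, $d\ge2$ and
\begin{equation}\tag{A}\label{A}
X\text{ is a real stationary Gaussian field on }\R^d\text{ with }\mathcal C^2\text{ paths, and }\Lambda:=\Var X'(0)\text{ is invertible.}
\end{equation}
Changing the unknown level $u$ if necessary, we take $X$ centered with variance one. Its covariance is $r(t)=\int e^{i\lambda\cdot t}\,dF(\lambda)$, and we put $\gamma:=1-r$. The moments $\lambda_2:=\int|\lambda|^2dF=\tr\Lambda$ and $\lambda_4:=\int|\lambda|^4dF$ satisfy $\lambda_2^2\le\lambda_4<\infty$. The function $\sqrt\gamma$ is even and subadditive.

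\paragraph{The image.} We observe $\cE\cap T$, where $\cE:=\{X>u\}$ and $T:=[-R,R]^d$. Almost surely $X'$ does not vanish on the level set \cite[Ch.~6]{AW}. Put
\[
\lev:=\{t\in T:X(t)=u\},\qquad L:=\cH^{d-1}(\lev),\qquad N:=X'/|X'|.
\]
Integrals over $\lev$ are with respect to $\cH^{d-1}$. The vector $N$ is the inner normal of $\cE$, so it is observed. Inside $T$, the distributional gradient $\nabla\UN_\cE$ is the measure $N\cH^{d-1}|_\lev$.

We use the Kac--Rice formula in the following form. Let $B\subset T^k$ be a Borel set on which $(X(t_1),\dots,X(t_k))$ has a density $p_{\mathbf t}$. Let $g\ge0$ be a Borel function of the points $t_i$ and of $X'$, $X''$ at these points. Then
\[
\E\int_{\lev^k\cap B}g=\int_B p_{\mathbf t}(u,\dots,u)\,\E\Big[g\prod_i|X'(t_i)|\ \Big|\ X(t_1)=\dots=X(t_k)=u\Big]d\mathbf t .
\]
This is \cite[Th.~2.2 and 7.1]{AAL} for the field $\mathbf t\mapsto(X(t_i))_i$, extended to Borel weights by a monotone class argument.

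\paragraph{Anisotropy and the Palm law.} The \emph{anisotropy} is $\Lambda/\tr\Lambda$, and $X$ is \emph{quasi-isotropic} if it equals $I/d$. For a function $f$ on $\mathbb S^{d-1}$, the empirical law and the Palm law of the normal are
\[
\widehat Pf:=\frac1L\int_\lev f(N),\qquad P_\Lambda f:=\frac{\E\big[|X'(0)|\,f(X'(0)/|X'(0)|)\big]}{\E|X'(0)|}.
\]
Their second moment matrices are denoted by $\widehat\Sigma$ and $\Sigma(\Lambda)$.

\paragraph{The accuracy of full observation.} Cut frequency space into cells $C_j:=R^{-1}(j+[-\frac12,\frac12)^d)$, $j\in\Z^d$, and set
\[
m_j:=\frac1{\lambda_2}\int_{C_j}|\lambda|^2dF,\qquad \varepsilon_R^2:=\sum_jm_j^2 .
\]
Thus $\sum_j m_j=1$, and $\varepsilon_R^{-2}$ is the effective number of Fourier modes of the gradient in the window. Lemma~\ref{l:spec} shows that $\varepsilon_R$ is the order of the root mean square error on the anisotropy made by the \emph{oracle} $\widehat\Lambda:=|T|^{-1}\int_TX'X'^\top$. For a fixed field, $\varepsilon_R^2\ge c/|T|$ when $R\ge1$, because $O(|T|)$ cells carry half of $\sum_j m_j$. Under long-range dependence $\varepsilon_R$ may be much larger.

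\section{Existing methods}\label{s:old}

\subsection{The contour method and its calibration}\label{s:contour}

It is shown in \cite[Section 3.2]{ADD} that $P_\Lambda$ has density proportional to $(\zeta^\top\Lambda^{-1}\zeta)^{-(d+1)/2}$, and that $\Sigma(\Lambda)$ determines the anisotropy. We recall the argument in matrix form. On the cone of positive definite matrices, the function
\[
Q\longmapsto-\frac2{d-1}\int_{\mathbb S^{d-1}}(\zeta^\top Q\zeta)^{-(d-1)/2}\,d\zeta
\]
has a negative definite Hessian. Its gradient is therefore a diffeomorphism onto an open set. This gradient equals $\Sigma(\Lambda)$ at a suitable multiple of $\Lambda^{-1}$. Hence \emph{the anisotropy is a smooth function of $\Sigma(\Lambda)$, defined on an open set of symmetric matrices.}

Berzin \cite{berzin} proved that contour integrals are asymptotically normal when $r$, $r'$ and $r''$ are dominated by an integrable function vanishing at infinity. The planar test of \cite{ADD} estimates the limiting variance by comparing the cells of a partition of $T$.

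The decay hypothesis cannot simply be dropped from that test. Take
\[
X(t)=A_1\cos(t_1-\phi_1)+A_2\cos(t_2-\phi_2),
\]
with i.i.d.\ Rayleigh amplitudes and independent uniform phases. This field satisfies \eqref{A} and is quasi-isotropic. On its zero set, $(\partial_1X)^2-(\partial_2X)^2=A_1^2-A_2^2$, so Caba\~na's integral $\int_\lev(N_1^2-N_2^2)$ is almost surely non-zero. If the side of the cells is a multiple of $2\pi$, all cells give the same statistics. The estimated variance is then zero and the test always rejects.

\subsection{Other tests, and uniform validity}

Anisotropy has also been studied through Lipschitz--Killing curvatures \cite{bierme} and directional perimeters \cite{abaach}. Tests for fully observed fields include \cite{guan} and the recent \cite{BHN}. Both estimate a long-run variance under weak dependence assumptions.

Inference that is valid uniformly over the dependence structure is known to be delicate. P\"otscher \cite{potscher} showed that confidence sets for a long-run variance are nearly uninformative over the usual classes of processes. Preinerstorfer and P\"otscher \cite{PP} showed that many autocorrelation-robust tests have size one. On the positive side, fully empirical intervals exist for the spectral gap of a finite reversible Markov chain \cite{hsu}, and our aim is similar in spirit. We know of no earlier finite-sample guarantee for the anisotropy of an excursion set that is uniform over all Gaussian covariances.

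\section{Main results}

\subsection{An error bar read from the image}\label{s:def}

\paragraph{Balance.} Let $\hat p:=|\cE\cap T|/|T|$ and
\[
\hat q:=\min\{\hat p,\ 1-\hat p,\ \lambda_{\min}(\widehat\Sigma)\}.
\]
This number is small only if one colour, or one component of the normal, is almost absent. If $L=0$ we set $\hat q=0$ and $\Delta=\infty$.

\paragraph{Peaks.} The diffraction pattern of the normals and its envelope are
\[
Y_k:=\frac1L\int_\lev e^{ik\cdot t/R}N(t),\qquad \hat m_j:=\sup_{k\in\Z^d}\frac{|Y_k|^2}{(1+|k-j|)^{2d+2}} .
\]
Note that $|Y_k|\le1$. Let $\hat\omega$ be the smallest median of the operator norm of the second fundamental form of $\lev$, for the normalized surface measure. Put
\begin{equation}\label{e:A}
\widehat A:=\sup\Big\{\sum_jx_j^2\ :\ 0\le x_j\le\hat m_j,\quad\sum_jx_j\le1,\quad\sum_jx_j|j/R|^2\le\hat\omega^2\Big\}.
\end{equation}
One may read $\widehat A$ as the largest value of $\varepsilon_R^2$ compatible with the observed peaks and curvature.

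\paragraph{Near returns.} For $t\in T/2$, let $D(t)$ be the proportion of points $s\in T/2$ with $\UN_\cE(s)\ne\UN_\cE(s+t)$. Put
\[
\widehat B:=\frac1{|T|}\int_{T/2}\frac{\UN\{D(t)\le\hat p(1-\hat p)\}}{D(t)}\,dt .
\]

\medskip\noindent
The error bar is
\[
\Delta:=(\widehat A+\widehat B)^{1/2}.
\]
It has no tuning parameter. Both $\Delta$ and $\hat q$ are unchanged when the image and the window are dilated together.

\subsection{Validity for every covariance and every window size}\label{s:valid}

\begin{theorem}[The image certifies the estimate]\label{t:main}
For all $\alpha,q\in(0,1)$ there is a finite constant $K=K(d,\alpha,q)$ with the following property. For every field satisfying \eqref{A}, every level $u$, every $R>0$ and every even Borel function $f:\mathbb S^{d-1}\to[-1,1]$,
\begin{equation}\label{e:main}
\P\big(\hat q\ge q\ \text{ and }\ |\widehat Pf-P_\Lambda f|>K\Delta\big)\le\alpha .
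\end{equation}
\end{theorem}

\begin{proof}
By dilation we take $R=1$ and write $\varepsilon=\varepsilon_1$. Let $\cA$ be the event in \eqref{e:main}, and suppose that $\P(\cA)>\alpha$. We shall reach a contradiction if $K$ is large. On $\cA$ we have $\Delta<2/K$.

The constants $c,C>0$ depend only on $(d,\alpha,q)$, and never on $K$. Call an event \emph{likely} if its probability is at least $1-\alpha/10$. We use at most ten likely events at a time, so they have a common point with $\cA$. An inequality between deterministic quantities that is derived at such a point holds outright. Markov's inequality gives the following principle.
\begin{itemize}
\item[(M)] Let a set of indices carry a finite deterministic measure. If each index is bad with probability at most $\alpha/20$, it is likely that the bad indices carry at most half of the mass.
\end{itemize}
Fix a smooth even function $\chi:\R^d\to[0,1]$, equal to $1$ on $T/2$ and supported in the interior of $T$.

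\medskip\noindent\emph{Step 1: the level and the near returns.}
Since $\E\hat p=\P(X(0)>u)$, Markov's inequality for $\hat p$ and $1-\hat p$ shows that this probability lies in $[\alpha q,1-\alpha q]$. Hence $|u|\le C$.

The sum and the difference of $X(0)$ and $X(t)$ are independent, which gives
\begin{equation}\label{e:cross}
\E D(t)=\P\big(\UN_\cE(0)\ne\UN_\cE(t)\big)\le C\sqrt{\gamma(t)} .
\end{equation}
Choose $C_1$ such that $\P(D(t)>C_1\sqrt{\gamma(t)})\le\alpha/20$ for all $t$, then $\eta\in(0,1)$ such that $C_1\sqrt\eta\le q/2$. Set
\[
J:=\int_{T/2}\UN\{\gamma\le\eta\}\,\gamma^{-1/2}\,dt .
\]
This is finite, because the zeros of $\gamma$ form a discrete group and $\gamma$ is quadratic near each of them. On $\cA$ we have $\hat p(1-\hat p)\ge q/2$. By (M), applied to the measure defining $J$, there is a likely event on whose intersection with $\cA$
\begin{equation}\label{e:J}
J\le C\widehat B .
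\end{equation}
In particular $J\le C/K^2$.

We extend this to all lags. Put $\eta_0:=\eta/8$ and
\[
\mathcal N:=\{t\in2T:1-r(t)^2\le\eta_0\},\qquad J_*:=\int_{\mathcal N}(1-r^2)^{-1/2}\,dt .
\]
Jensen's inequality gives $r(2t)\ge2r(t)^2-1$, that is, $\gamma(2t)\le2(1-r(t)^2)$. So $J_*\le C\int_{4T}\UN\{\gamma\le\eta/4\}\gamma^{-1/2}$. Cover $4T$ by $16^d$ cubes $Q$ of side $1/2$, and let $t_Q$ minimize $\gamma$ on $Q$. For $t\in Q$ we have $t-t_Q\in T/2$ and, by subadditivity, $\gamma(t-t_Q)\le4\gamma(t)$. Each cube therefore contributes at most $2J$, and
\begin{equation}\label{e:Jstar}
J_*\le CJ\le C/K^2 .
\end{equation}

\medskip\noindent\emph{Step 2: the field spends time near the level.}
The next lemma replaces the ergodic theorem. Its proof is a conditional version of Berman's second moment computation for local times \cite{berman}.

\begin{lemma}\label{l:occ}
Given $U,\eta_0,\beta,\delta>0$, there are $c_0,j_0>0$ such that the following holds whenever $|u|\le U$ and $J_*\le j_0$. Let $\psi:T\to[0,1]$ satisfy $\int\psi\ge\beta$, and let $(k_t)_{t\in T}$ be a measurable family of probability densities on $[u-1,u+1]$. Then
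\[
\P\Big(\int_T\psi(t)\,k_t(X(t))\,dt<c_0\Big)\le\delta .
\]
\end{lemma}

\begin{proof}
Write $X=X_1+X_2$, where $X_1$ consists of the first $n$ terms of the Karhunen--Lo\`eve expansion on $T$. Then $X_1(t)=v(t)\cdot\xi$, with $\xi$ standard Gaussian in $\R^n$ and $|v(t)|\le1$. The eigenvalues add up to $|T|$, so the covariance $r_2$ of $X_2$ satisfies $\iint r_2^2\le|T|^2/n$.

Let $T_0:=\{t\in T:\Var X_2(t)\ge\eta_0/5\}$. Partition the unit ball of $\R^n$ into $C(n,\eta_0)$ sets of diameter at most $(\eta_0/5)^{1/2}$. If $s,t\notin T_0$ and $v(s),v(t)$ lie in the same set, then
\[
1-r(s-t)^2\le\Var(X(s)-X(t))\le\eta_0/5+4\eta_0/5,
\]
so $s-t\in\mathcal N$. It follows that $|T\setminus T_0|\le C(n,\eta_0)|\mathcal N|\le C(n,\eta_0)j_0$. We shall choose $j_0$ so that this is at most $\beta/2$.

Let $M:=\int_{T_0}\psi\,k_t(X(t))\,dt$. For $t\in T_0$, the density of $X(t)$ given $\xi$ is at least $c\exp(-CX_1(t)^2)$ on $[u-1,u+1]$. By Jensen's inequality,
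\[
\E[M\mid\xi]\ge c\beta\exp\Big(-\frac C\beta\int_TX_1^2\Big).
\]
Since $\E\int_T X_1^2\le|T|$, the right side is at least $2c_0$ with probability $1-\delta/2$ or more, for some $c_0>0$ that does not depend on $n$.

Let $\theta\le\eta_0/10$. If $s,t\in T_0$ and $|r_2(s,t)|\le\theta$, the conditional density of $(X(s),X(t))$ is uniformly within $C\theta$ of the product of its marginals. The conditional covariance of $k_s(X(s))$ and $k_t(X(t))$ is then at most $C\theta$. The other pairs have measure at most $|T|^2/(n\theta^2)$. For them, the mean of the conditional covariance is at most $\E[k_s(X(s))k_t(X(t))]\le(1-r(s-t)^2)^{-1/2}$. Hence
\[
\E\Var(M\mid\xi)\le C\Big(\theta+\frac1{n\theta^2}+j_0\Big).
\]
Choose $\theta$, then $n$, then $j_0$, to make this at most $\delta c_0^2/2$. Chebyshev's inequality concludes.
\end{proof}

We apply the lemma only with values of $\beta$ and $\delta$ depending on $(d,\alpha)$. By \eqref{e:Jstar}, its hypothesis holds once $K$ is large.

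\medskip\noindent\emph{Step 3: the surface area and the condition number.}
Take $\psi=\chi$ and $k_t$ uniform on $[u-a,u+a]$, and let $a\to0$. By the coarea formula, the integral in Lemma~\ref{l:occ} converges almost surely to $\int_\lev\chi/|X'|$. So it is likely that $\int_\lev1/|X'|\ge c$. By the Kac--Rice formula,
\[
\E\int_\lev|X'|^{-1}\UN\{|X'|<b\sqrt{\lambda_2}\}\le C\,\P\big(|X'(0)|<b\sqrt{\lambda_2}\big)\le Cb .
\]
For a small constant $b$, it is thus likely that this part of the integral is at most $c/2$. The remaining part is at most $L/(b\sqrt{\lambda_2})$. Also $\E L\le C\sqrt{\lambda_2}$. On three likely events we obtain
\begin{equation}\label{e:L}
c\sqrt{\lambda_2}\le L\le C\sqrt{\lambda_2}.
\end{equation}

Let $e$ be a unit eigenvector for the least eigenvalue of $\Lambda$. By the Kac--Rice formula it is likely that $\int_\lev|e\cdot N|\le C\lambda_{\min}(\Lambda)^{1/2}$. On $\cA$ this integral is at least $L\,e^\top\widehat\Sigma e\ge qL$. With \eqref{e:L} we get
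\begin{equation}\label{e:cond}
\lambda_{\min}(\Lambda)\ge c\lambda_2 .
\end{equation}

\medskip\noindent\emph{Step 4: the curvature bounds the fourth spectral moment.}
The second fundamental form is the restriction of $X''/|X'|$ to $N^\perp$. Given $X'(0)$, choose $\tau$ uniformly among the unit vectors orthogonal to it. By \eqref{e:cond}, the law of $\tau$ has a density bounded by $C$ on the sphere. The pair $(X'(0),\tau)$ is independent of $(X(0),X''(0))$. Given this pair and $X(0)=u$, the variable $\tau^\top X''(0)\tau$ is Gaussian with variance
\[
V(\tau)=\int(\lambda\cdot\tau)^4dF-(\tau^\top\Lambda\tau)^2\in[0,\lambda_4].
\]
The spherical mean of $V$ is $(3\lambda_4-\lambda_2^2-2\tr\Lambda^2)/(d(d+2))$. This is at least $c\lambda_4$, since $\tr\Lambda^2\le(1-c)\lambda_2^2$ by \eqref{e:cond}. So $V/\lambda_4$ lies in a fixed compact set of non-zero quartic forms. Each such form vanishes only on a null set. By compactness, $\P(V(\tau)\le b\lambda_4)\to0$ as $b\to0$, uniformly in the field.

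Given $X(0)=u$, the probability that the second fundamental form has norm at most $b(\lambda_4/\lambda_2)^{1/2}$ is bounded by $\P(V(\tau)\le b\lambda_4)+C\sqrt b$. By the Kac--Rice formula and the Cauchy--Schwarz inequality, the part of $\lev$ where this happens has expected measure $o(1)\sqrt{\lambda_2}$, uniformly as $b\to0$. For a small constant $b$, it is likely to be less than half of the lower bound in \eqref{e:L}. Then
\begin{equation}\label{e:omega}
\lambda_4/\lambda_2\le C\hat\omega^2 .
\end{equation}

\medskip\noindent\emph{Step 5: spectral mass shows up as a peak.}
We need a deterministic estimate. Put $\chi_0:=\chi/\int\chi$ and $p_0:=\int\chi_0\UN_\cE$.

\begin{lemma}\label{l:four}
For every smooth $G:T\to\mathbb C$ and every $j\in\Z^d$,
\[
\Big|\int e^{ij\cdot t}\chi G\,(\UN_\cE-p_0)\,dt\Big|\le C_d\,\|G\|_{\mathcal C^{2d+3}}\,\frac{L\,\hat m_j^{1/2}}{1+|j|}.
\]
\end{lemma}

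\begin{proof}
Let $\psi$ be smooth and supported in the interior of $T$. Its Fourier coefficients on $[-\pi,\pi]^d$ are at most $C\|\psi\|_{\mathcal C^{2d+2}}(1+|k|)^{-2d-2}$, while $|Y_{j+k}|\le(1+|k|)^{d+1}\hat m_j^{1/2}$. Hence
\begin{equation}\label{e:test}
\Big|\int e^{ij\cdot t}\psi\,\nabla\UN_\cE\Big|\le C\|\psi\|_{\mathcal C^{2d+2}}L\,\hat m_j^{1/2}.
\end{equation}
Write $\UN_\cE(t)-p_0=\int\chi_0(t-y)(\UN_\cE(t)-\UN_\cE(t-y))\,dy$, and integrate the gradient along the segment from $t-y$ to $t$. This gives
\[
\int e^{ij\cdot t}\psi\,(\UN_\cE-p_0)\,dt=\int_{2T}\!\int_0^1e^{i\theta j\cdot y}\Big[\int e^{ij\cdot x}\psi(x+\theta y)\chi_0(x-(1-\theta)y)\,y\cdot\nabla\UN_\cE(dx)\Big]d\theta\,dy .
\]
By convexity, the inner test function is supported in the interior of $T$. So the left side also obeys the bound \eqref{e:test}. With $\psi=\chi G$, this proves the lemma for $j=0$. For $j\ne0$, integrate by parts once in a coordinate where $j$ is largest in absolute value. This gains a factor $C/|j|$ and leaves one integral of each of the two kinds just bounded.
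\end{proof}

Fix $j$ with $m_j>0$, and put $a_j:=(\lambda_2m_j)^{1/2}/(1+|j|)$. Choose a coordinate vector $e$ such that $\sigma_j^2:=\int_{C_j}(\lambda\cdot e)^2dF\ge\lambda_2m_j/d$, and define
\[
h(t):=\frac1{\sigma_j}\int_{C_j}(\lambda\cdot e)\sin(\lambda\cdot t)\,dF(\lambda).
\]
This function is odd. It belongs to the Cameron--Martin space of $X$, with norm $\|h\|\le1$, so $|h|\le1$. Moreover
\begin{equation}\label{e:h}
h=\operatorname{Re}(e^{ij\cdot t}G),\qquad\|G\|_{\mathcal C^{2d+3}}\le Ca_j,\qquad|h'(0)|\ge\sigma_j\ge c(1+|j|)a_j .
\end{equation}
For $j\ne0$, take $G=-i\sigma_j^{-1}\int_{C_j}(\lambda\cdot e)e^{i(\lambda-j)\cdot t}dF$. Its derivatives are at most $CF(C_j)^{1/2}\le Ca_j$, because $|\lambda|\ge|j|/2$ on $C_j$. For $j=0$, take $G=h$, and use that $\sin(\lambda\cdot t)$ and its derivatives are $O(|\lambda|)$ on $C_0\times T$.

It follows that $\int\chi h^2\ge ca_j^2$. Indeed, for large $|j|$, \eqref{e:h} forces $|G(0)|\ge ca_j$, and
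\[
2\int\chi h^2=\int\chi|G|^2+\operatorname{Re}\int e^{2ij\cdot t}\chi G^2\ge ca_j^2-Ca_j^2/|j| .
\]
For the remaining $j$, the function $h/a_j$ is bounded in $\mathcal C^2$ and its gradient at $0$ is bounded below.

Now consider
\[
\Psi(X):=\int\chi(t)h(t)\,\UN\{X(t)>u\}\,dt .
\]
Write $X=\xi h/\|h\|+X^\perp$, with $\xi$ standard normal and independent of $X^\perp$. For each $t$, the integrand is non-decreasing in $\xi$, whatever the sign of $h(t)$. Let $a:=\alpha/40$, and let $k_t$ be the uniform density between $u$ and $u-ah(t)$; its choice where $h(t)=0$ is irrelevant. Then
\[
\Psi(X+ah)-\Psi(X)=a\int\chi h^2\,k_t(X(t))\,dt .
\]
Apply Lemma~\ref{l:occ} with $\psi=\chi h^2/(Ca_j^2)$. With probability at least $1-\alpha/40$, this increment is at least $3c_1a_j^2$, where $c_1>0$ depends only on $(d,\alpha,q)$.

Given $X^\perp$, the set of $\xi$ for which $|\Psi|\le c_1a_j^2$ is an interval. If $\xi$ belongs to it and the increment is at least $3c_1a_j^2$, then $\xi+a\|h\|$ does not belong to it. So $\xi$ is within $a$ of its right end point, an event of probability at most $a$. Therefore
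\[
\P\big(|\Psi(X)|\le c_1a_j^2\big)\le\alpha/20 .
\]
Call $j$ bad when this event occurs, and good otherwise.

Since $\chi h$ is odd, $\Psi(X)=\int\chi h\,(\UN_\cE-p_0)$. For good $j$, Lemma~\ref{l:four} and \eqref{e:h} give $\lambda_2m_j\le CL^2\hat m_j$, hence $m_j\le C\hat m_j$ by \eqref{e:L}. By (M), it is likely that $\sum_{j\text{ good}}m_j^2\ge\varepsilon^2/2$. Also $\sum_j m_j=1$, and $\sum_j m_j|j|^2\le4\lambda_4/\lambda_2\le C\hat\omega^2$ by \eqref{e:omega}. For a small constant $c$, the sequence $x_j=c\,m_j\UN\{j\text{ good}\}$ is therefore admissible in \eqref{e:A}, and
\begin{equation}\label{e:eps}
\varepsilon^2\le C\widehat A .
\end{equation}

\medskip\noindent\emph{Step 6: the error of the contour method.}
Let $Z:=L(\widehat Pf-P_\Lambda f)$ and $\varphi(x):=|x|(f(x/|x|)-P_\Lambda f)$. The function $\varphi$ is even, $|\varphi(x)|\le2|x|$, and $\E\varphi(X'(0))=0$. The lags with $r^2=1$ form a discrete set, so the corresponding pairs have measure zero in $\lev\times\lev$. The Kac--Rice formula gives $\E Z^2=\int_{T\times T}\rho(t-s)\,ds\,dt$, where
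\[
\rho(t)=\frac{e^{-u^2/(1+r(t))}}{2\pi\sqrt{1-r(t)^2}}\ \E\big[\varphi(X'(0))\varphi(X'(t))\ \big|\ X(0)=X(t)=u\big].
\]
The conditional means of the two gradients are $\mp ur'/(1+r)$. Since $X'(0)$ is independent of $X(0)$, we have $|r'|^2\le\lambda_2(1-r^2)$. The squared norms of the means are thus at most $2\lambda_2u^2/(1+r)$, which the exponential absorbs. Hence $|\rho|\le C\lambda_2(1-r^2)^{-1/2}$. The same bound holds with $|\varphi|$ in place of $\varphi$, which justifies the formula. The lags in $\mathcal N$ contribute at most $C\lambda_2J_*$.

Let $t\notin\mathcal N$. The conditional law of $\lambda_2^{-1/2}(X'(0),X'(t))$ has mean $\mu=(\mu_1,\mu_2)$ and covariance $\operatorname{diag}(\Lambda,\Lambda)/\lambda_2+\Gamma$, where
\[
|\mu|^2+\|\Gamma\|\le C\big(|r'(t)|^2+\|r''(t)\|\big)/\lambda_2 .
\]
Let $H(\mu,\Gamma)$ be the integral of $\varphi\otimes\varphi$ under such a Gaussian law. Differentiating the density and using \eqref{e:cond}, we see that the derivatives of $H$ up to order four are bounded by $C$ on a fixed neighbourhood of $(0,0)$.

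Now $H(\mu,0)=g(\mu_1)g(\mu_2)$, where $g$ is even and $g(0)=0$. So all derivatives in $\mu$ of order at most three vanish at the origin. By the heat equation, a derivative in $\Gamma$ is a second derivative in $\mu$. The Taylor terms $1$, $\mu$, $\mu^2$, $\mu^3$, $\Gamma$ and $\mu\Gamma$ are therefore absent, and $|H|\le C(|\mu|^4+\|\Gamma\|^2)$. Outside the neighbourhood this is trivial, because $|H|\le C$. Thus
\[
|\rho(t)|\le C\big(|r'(t)|^4+\|r''(t)\|^2\big)/\lambda_2\qquad(t\notin\mathcal N),
\]
and Lemma~\ref{l:spec} yields
\begin{equation}\label{e:var}
\E Z^2\le C\lambda_2(J_*+\varepsilon^2).
\end{equation}

It is thus likely that $Z^2\le C\lambda_2(J_*+\varepsilon^2)$. At a point common to $\cA$ and to the eight likely events used, \eqref{e:J}, \eqref{e:Jstar}, \eqref{e:L} and \eqref{e:eps} give $|\widehat Pf-P_\Lambda f|\le C\Delta$. For $K>C$ this contradicts the definition of $\cA$.
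\end{proof}

To remove the parameter $q$, let $n\ge1$ be the integer such that $2^{-n}\le\hat q<2^{1-n}$, and set $\widehat K:=K(d,\alpha2^{-n}d^{-2},2^{-n})$. Define
\[
\mathcal R_\alpha:=\Big\{M\text{ positive definite}:\ \tr M=1,\ \max_{i,j}|\widehat\Sigma_{ij}-\Sigma(M)_{ij}|\le\widehat K\Delta\Big\}.
\]
If $\hat q=0$, let $\mathcal R_\alpha$ contain all such $M$. A union bound over $n$ and over the functions $f(\zeta)=\zeta_i\zeta_j$ gives the following.

\begin{corollary}[Uniformly valid confidence region]\label{c:region}
For every field satisfying \eqref{A}, every $u$ and every $R$,
\[
\P(\Lambda/\tr\Lambda\in\mathcal R_\alpha)\ge1-\alpha .
\]
In particular, rejecting quasi-isotropy when $I/d\notin\mathcal R_\alpha$ is a test of level $\alpha$ over the whole null hypothesis.
\end{corollary}

\subsection{Consistency}\label{s:cons}

From now on the field and the level are fixed, $R\to\infty$, and constants may depend on the field and on $u$. A region is called \emph{uniformly valid} if it has the coverage property of Corollary~\ref{c:region}.

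\begin{theorem}[When uniformly valid inference is possible]\label{t:iff}
Assume \eqref{A}.
\begin{enumerate}
\item If $F$ has no atom outside the origin, then $1/\hat q=O_\P(1)$, $\Delta\to0$ in probability, and $\operatorname{diam}\mathcal R_\alpha=O_\P(\Delta)$.
\item If $F$ has an atom outside the origin and $\alpha<1/2$, then no uniformly valid region has a diameter tending to zero in probability, even if it may use the whole field $(X(t))_{t\in\R^d}$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part 2.} An atom at $\lambda\ne0$ corresponds to an independent summand $a(\xi\cos\lambda\cdot t+\xi'\sin\lambda\cdot t)$ of $X$. Increasing $a$ adds a multiple of $\lambda\lambda^\top$ to $\Lambda$. This changes the anisotropy, since $\Lambda$ has rank at least two. If the increase is small, the laws of the two fields are at total variation distance $\delta<1-2\alpha$. Under the first law, a uniformly valid region contains both anisotropies with probability at least $1-2\alpha-\delta$.

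\medskip\noindent\emph{Part 1.} An atom at the origin adds an independent random constant to the field, and conditioning on it only changes the level. So we may assume that $F$ has no atom. Then $X$ is ergodic, and $|T|^{-1}\int_{T}r^2\to0$ by Wiener's lemma. After a dilation, we may also assume that $r(b)<1$ for $0<|b|_\infty\le2$.

Put $p:=\P(X(0)>u)$ and $\vartheta:=p(1-p)$. By the ergodic theorem, $\hat p\to p$, $\widehat\Sigma\to\Sigma(\Lambda)$, and $L/|T|$ tends to a positive constant. Thus $1/\hat q$ and $\widehat K$ are $O_\P(1)$. Markov's inequality for the area where the curvature is large gives $\hat\omega=O_\P(1)$. Once $\Delta\to0$ is known, the bound on the diameter follows from the smooth inversion of Section~\ref{s:contour}.

\medskip\noindent\emph{The near returns.} We first show that, with probability tending to one,
\begin{equation}\label{e:grow}
D(t)+D(t')\ge c|t-t'|\qquad\text{for all }t,t'\in T/2\text{ with }|t-t'|_\infty\le1 .
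\end{equation}
Cut $T$ into $8^d$ equal cubes $S$. Let $D_S(b)$ be the proportion of $s\in S$ with $\UN_\cE(s)\ne\UN_\cE(s+b)$. By ergodicity, $D_S(b)\to\P(\UN_\cE(0)\ne\UN_\cE(b))$ in probability. The convergence is uniform on $\{1\le|b|_\infty\le2\}$, because the Lipschitz constant of $D_S$ there is bounded by the area of the level set near $S$ divided by $|S|$. The limit is bounded below on this set.

Given $t\ne t'$, choose an integer $n$ with $1\le|n(t-t')|_\infty\le2$. For large $R$, the cube $T/2+t'$ contains some $S$ together with its $2$-neighbourhood in the sup norm. The triangle inequality then gives $D_S(n(t-t'))\le Cn(D(t)+D(t'))$, and \eqref{e:grow} follows.

Next, choose a Lipschitz function $H$ with $0\le H(x,y)\le\UN\{(x-u)(y-u)<0\}$, and $\delta_0>0$, such that $\E H(X(0),X(t))\ge1.7\,\vartheta$ whenever $|r(t)|\le\delta_0$. Set
\[
H_t(X):=\frac1{|T/2|}\int_{T/2}H(X(s),X(s+t))\,ds\ \le\ D(t).
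\]
This is a $C$-Lipschitz function of $X\in L^2(T,dt/|T|)$. As a function of $t\in T/2$, it has Lipschitz constant at most $C|T|^{-1}\int_T|X'|=O_\P(1)$.

Tile $T/2$ by equal cubes with side in $[\frac12,1]$. Let $n_R$ be the number of tiles containing a point where $H_t\le1.2\,\vartheta$. On each tile, \eqref{e:grow} with $t'$ a minimizer of $D$ gives $D(t)\ge c|t-t'|/2$. As $d\ge2$, the integral of $1/D$ over the tile is at most $C$. With probability tending to one we therefore have
\begin{equation}\label{e:nR}
\widehat B\le Cn_R/|T| .
\end{equation}

The largest eigenvalue of the covariance operator on $L^2(T,dt/|T|)$ tends to zero by Wiener's lemma. By the Gaussian Poincar\'e inequality, so does $\sup_t\Var H_t$. Also, $|r(t)|\le\delta_0$ for all but a vanishing proportion of lags. Hence $|\{t:H_t\le1.5\,\vartheta\}|=o_\P(|T|)$. By the Lipschitz bound in $t$, we get $n_R=o_\P(|T|)$, and $\widehat B\to0$.

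\medskip\noindent\emph{The peaks.} Let $W\ge1$. Every sequence admissible in \eqref{e:A} satisfies
\begin{equation}\label{e:tail}
\sum_{|j|>WR}x_j^2\le\Big(\sum_{|j|>WR}x_j\Big)^2\le(\hat\omega/W)^4 .
\end{equation}
Thus $\widehat A\le\max_{|k|\le2WR}|Y_k|^2+(WR)^{-2d-2}+(\hat\omega/W)^4$. It suffices to show that the maximum tends to zero for fixed $W$.

Let $\phi:=\UN_T(\UN_\cE-p)$ and $\tilde\phi(\lambda):=\int e^{i\lambda\cdot t}\phi(t)\,dt$. By the divergence theorem,
\begin{equation}\label{e:div}
L|Y_k|\le|k/R|\,|\tilde\phi(k/R)|+CR^{d-1}.
\end{equation}
For $R\ge2$ and any bounded real function $U$ supported in $[-R-1,R+1]^d$, Parseval's identity for its autocorrelation on $[-\pi R,\pi R]^d$ reads
\begin{equation}\label{e:pars}
\sum_k|\tilde U(k/R)|^4=(2\pi R)^d\iiint U(s)U(s+a)U(s+b)U(s+a+b)\,ds\,da\,db .
\end{equation}
Take $U=\phi$. By Wiener's lemma, for all but a vanishing proportion of pairs $(a,b)$, the values of $X$ at the four corners are nearly uncorrelated. For these pairs the expected integrand is close to zero. The mean of \eqref{e:pars} is thus $o(|T|^4)$, and $\max_k|\tilde\phi(k/R)|=o_\P(|T|)$. With \eqref{e:div}, this gives $\widehat A\to0$.
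\end{proof}

\subsection{Comparison with full observation}\label{s:rate}

\begin{theorem}[The certified accuracy has the oracle rate]\label{t:rate}
Assume \eqref{A}, and that $r(t)\to0$ as $|t|\to\infty$. Fix the level. Then, as $R\to\infty$, both $\Delta$ and $\operatorname{diam}\mathcal R_\alpha$ are
\begin{enumerate}
\item $O_\P(\varepsilon_R)$ if $d\ge3$;
\item $O_\P\big(\varepsilon_R+(\log|T|/|T|)^{1/2}\big)$ if $d=2$;
\item $O_\P(|T|^{-1/2})$, hence $O_\P(\varepsilon_R)$, if $d=2$ and $r$, $r'$, $r''$ are integrable.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{t:iff} it is enough to bound $\Delta$. We keep the notation of its proof. Since $r$ has bounded derivatives up to order four, $r'$ and $r''$ also vanish at infinity. Moreover $|r(t)|<1$ for $t\ne0$.

\medskip\noindent\emph{Step 1: $\widehat B=O_\P(1/|T|)$.}
Choose $\rho_0$ such that $|r|\le\delta_0$ beyond distance $\rho_0$. We show that, with probability tending to one, $H_t>1.2\,\vartheta$ for all $t\in T/2$ with $|t|>\rho_0+1$. Then $n_R=O_\P(1)$, and \eqref{e:nR} concludes.

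Fix a small $\delta>0$ and let $n:=\lfloor\log R/\log(8/\sqrt\delta)\rfloor$. Write $X=X_1+X_2$, with $X_1(t)=v(t)\cdot\xi$, as in Lemma~\ref{l:occ}. The set $\{x\in\R^n:\sqrt\delta\le|x|\le1\}$ is covered by at most $R$ balls of radius $\sqrt\delta/2$ centered in it. Let $S\subset T$ be the preimage under $v$ of one of them, and suppose $|S|>0$. The mean of $v$ over $S$ has norm at least $\sqrt\delta/2$. Since $r$ vanishes at infinity,
\[
\frac\delta4\le\Var\Big(\frac1{|S|}\int_SX\Big)\le\frac\delta8+\frac{C_\delta}{|S|}.
\]
So $|\{|v|^2\ge\delta\}|\le C_\delta R=o(|T|)$. For large $R$, the first $n$ eigenvalues on $L^2(T,dt/|T|)$ therefore add up to at most $2\delta$, and all the others are at most $2\delta/n$.

By Gaussian concentration,
\[
\P\big(|H_t(X_2)-\E H_t(X_2)|>\vartheta/10\big)\le2e^{-cn/\delta}.
\]
If $\delta$ is small, this is at most $R^{-2d}$ for large $R$. We take a union bound over a grid of mesh $\delta$. Replacing $X_2$ by $X$ changes $H_t$ by at most $C\|X_1\|_{L^2(T,dt/|T|)}$, and its mean by at most $C\sqrt\delta$. Leaving the grid changes $H_t$ by at most $C\delta|T|^{-1}\int_T|X'|$. These errors do not depend on $t$, and their sum exceeds $\vartheta/4$ with probability at most $C\sqrt\delta$. As $\delta$ is arbitrary, the claim follows.

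\medskip\noindent\emph{Step 2: a fourth moment bound for $\widehat A$.}
Take $W:=|T|^{1/4}$. By \eqref{e:tail} and the definition of $\hat m_j$,
\begin{equation}\label{e:A4}
\widehat A\le C\sum_{|k|\le2WR}|Y_k|^4+\frac{C+\hat\omega^4}{|T|}.
\end{equation}
Let $g$ be a smooth probability density on the ball of radius $1/2$, and $g_W:=W^dg(W\cdot)$. Then $|\tilde g_W(\lambda)|\ge1/2$ for $|\lambda|\le2W$. Fix a coordinate $l$ and put
\[
U(s):=\int_\lev g_W(s-t)N_l(t).
\]
The divergence theorem gives $|U|\le CW$, and the Kac--Rice formula gives $\E|U(s)|\le C$. We bound the mean of the triple integral in \eqref{e:pars}.

By the Kac--Rice formula, the fourth moment measure of $N_l\cH^{d-1}|_\lev$ has a density $I(t_1,\dots,t_4)$ on non-degenerate configurations. We claim that, for a large enough constant $\rho\ge4$, the following hold.
\begin{itemize}
\item[(a)] If the four points form groups of one or two points, and different groups are at distance at least $\rho$, then $|I|\le C\prod\max(1,|t_i-t_j|^{-1})$, the product being over the groups $\{t_i,t_j\}$ of size two.
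\item[(b)] If all distances are at least $\rho$, then $|I|\le C\sum_{i<j}(|r'|^4+\|r''\|^2)(t_i-t_j)$.
\end{itemize}
For (a), replace the values at a pair $\{s,t\}$ by
\begin{equation}\label{e:pair}
\Big(X(s),\ \frac{X(t)-X(s)}{\min(1,|t-s|)}\Big).
\end{equation}
The covariance of this vector is bounded above and below uniformly in $s\ne t$. The covariances between different groups tend to zero as $\rho\to\infty$. So the four new variables are uniformly non-degenerate. Their density and the conditional moments of the gradients are then bounded, and the change of variables produces the stated factor.

For (b), note that $I$ is obtained from $\P(X(t_i)>u,\ 1\le i\le4)$ by differentiating once in each $t_i$. This probability is a smooth function of the six correlations near zero. By the chain rule, each term of $I$ is a bounded coefficient times a product of first and second derivatives of $r$, of total order four. The arithmetic-geometric mean inequality gives (b).

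We now split the range of $(a,b)$ in \eqref{e:pars}. If $|a|,|b|\le4\rho$, the expected integrand is at most $CW^3$, so this region contributes at most $C|T|W^3$. Outside it, at most one of $a$, $b$, $a+b$, $a-b$ has norm $\le2\rho$. The smoothing moves each point by at most $1$, so we have three cases.
\begin{itemize}
\item None has norm $\le2\rho$. By (b) and Lemma~\ref{l:spec}, the contribution is at most $C|T|^3\varepsilon_R^2$.
\item $|a+b|\le2\rho$ or $|a-b|\le2\rho$. There is one pair. By (a) the contribution is at most $C|T|^2$, since $1/|t|$ is locally integrable.
\item $|a|\le2\rho$ or $|b|\le2\rho$. There are two pairs. By (a), after smoothing, the contribution is at most $C|T|^2\int_{|a|\le2\rho}(1+\min(W,|a|^{-1}))^2\,da$.
\end{itemize}
The last integral is at most $C\ell$, where $\ell:=1$ for $d\ge3$ and $\ell:=\log|T|$ for $d=2$. Summing over the coordinates $l$, we obtain
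\[
\E\sum_{|k|\le2WR}|LY_k|^4\le C|T|^4\big(\varepsilon_R^2+\ell/|T|\big).
\]
With probability tending to one, $L\ge c|T|$. Together with \eqref{e:A4}, Step~1 and $\varepsilon_R^2\ge c/|T|$, this proves Parts 1 and 2.

\medskip\noindent\emph{Step 3: removing the logarithm.}
Assume that $d=2$ and that $r,r',r''$ are integrable. We use the following inequality \cite[Th.~1]{CDP}. Let $V_1,\dots,V_n$ be jointly Gaussian centered vectors whose joint covariance is at most $P$ times its block diagonal part. Then $\E\prod_i f_i(V_i)\le\prod_i(\E f_i(V_i)^P)^{1/P}$ for all measurable $f_i\ge0$.

For $0<|a|\le1$, let $V(t)$ be the vector \eqref{e:pair} for the pair $\{t,t+a\}$. The function $\Theta_a(t):=\|\operatorname{Cov}(V(0),V(t))\|$ is bounded by averages of translates of $|r|$, $|r'|$ and $\|r''\|$. So $\int\Theta_a\le C$ uniformly in $a$. Consider the lattices $\Gamma=sO\Z^2$, with $s$ uniform on $[1,2]$ and $O$ a uniform rotation. The mean of $\sum_{z\in\Gamma\setminus\{0\}}\Theta_a(z)$ is at most $C\int\Theta_a$. We fix a lattice for which this sum is at most $C$. The inequality then applies to finite subfamilies of $(V(t+z))_{z\in\Gamma}$, with $P$ independent of $a$ and $t$.

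Let $y_t$ be real centered functions of $V(t)$, with $|y_t|\le1$ and $\E y_t^2\le\sigma^2$. For $|\theta|\le1/P$ we obtain
\[
\E\exp\Big(\theta\sum_{z\in\Gamma,\ t+z\in T}y_{t+z}\Big)\le\exp(C|T|\sigma^2\theta^2).
\]
Take $|\theta|$ of order $1/(\sigma|T|^{1/2}+1)$ to bound the moments of the sum, and integrate in $t$ over a fundamental domain. By Minkowski's inequality,
\begin{equation}\label{e:bern}
\Big\|\int_Ty_t\,dt\Big\|_{L^{14}(\P)}\le C(\sigma|T|^{1/2}+1).
\end{equation}

For $|\lambda|\le\pi$, this gives $\|\tilde\phi(\lambda)\|_{14}\le C|T|^{1/2}$. For $|\lambda|>\pi$, take $a:=\pi\lambda/|\lambda|^2$. Then
\[
2\tilde\phi(\lambda)=\int_Te^{i\lambda\cdot t}\big(\UN_\cE(t)-\UN_\cE(t+a)\big)\,dt+O(R|a|),
\]
and \eqref{e:bern} applies to the real and imaginary parts with $\sigma^2\le C|a|$, by \eqref{e:cross}.

Put $w_k:=1+|k|/R$. By \eqref{e:div}, $\|LY_k\|_{14}^2\le C|T|w_k$ whenever $w_k\le|T|$. For larger $w_k$ we use $|Y_k|\le1$. Thus $\E[|Y_k|^{14};L\ge c|T|]\le C(w_k/|T|)^7$ for all $k$. Bound the supremum in $\hat m_j^7$ by a sum, and use $w_k\le w_j(1+|k-j|)$. This gives
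\[
\E[\hat m_j^7;\,L\ge c|T|]\le C(w_j/|T|)^7 .
\]
In \eqref{e:A}, separate the indices according to whether $\hat m_j\le w_j^2/|T|$. We get
\[
\widehat A\le\frac{2(1+\hat\omega^2)}{|T|}+\sum_j\hat m_j^7\Big(\frac{|T|}{w_j^2}\Big)^5 .
\]
On $\{L\ge c|T|\}$, the last sum has mean at most $C|T|^{-2}\sum_jw_j^{-3}\le C/|T|$. With Step~1, this proves Part 3.
\end{proof}

\begin{remark}[The point estimate]
When $r\to0$, Step~6 of the proof of Theorem~\ref{t:main} applies with $\eta_0=1/2$ and $J_*=O(1/|T|)$. So \eqref{e:var} gives $\widehat\Sigma-\Sigma(\Lambda)=O_\P(\varepsilon_R)$ for every $d\ge2$, with no logarithm. At the level of rates, this proves the observation of \cite{ADD} that one contour does as well as the oracle.
\end{remark}

\subsection{A chi-squared test with no unknown constant}\label{s:test}

The constant $K$ can be avoided by letting a known sampling noise dominate the error that $\Delta$ bounds. When $\hat q>0$ and $\Delta<1/2$, draw $n:=\lceil\Delta^{-2}/\log(1/\Delta)\rceil$ independent uniform points $t_i$ on $\lev$. Form Bingham's statistic \cite{bingham}
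\[
S:=\frac{d(d+2)}2\,n\,\Big\|\frac1n\sum_{i=1}^nN(t_i)N(t_i)^\top-\frac Id\Big\|_{\rm HS}^2 .
\]
Otherwise set $S:=0$. Let $k_d:=(d-1)(d+2)/2$, so that $k_2=2$.

\begin{corollary}\label{c:chi}
Fix $q\in(0,1)$ and $x>0$, and let $\mathcal G_\delta:=\{\hat q\ge q,\ \Delta\le\delta\}$. Then
\[
\lim_{\delta\to0}\ \sup\ \Big|\P\big(\{S>x\}\cap\mathcal G_\delta\big)-\P\big(\chi^2(k_d)>x\big)\,\P(\mathcal G_\delta)\Big|=0,
\]
where the supremum is over all quasi-isotropic fields satisfying \eqref{A}, all $u$ and all $R$.

For a fixed field satisfying \eqref{A} with no spectral atom outside the origin, as $R\to\infty$, $S$ converges in law to $\chi^2(k_d)$ if the field is quasi-isotropic, and tends to infinity in probability otherwise.
\end{corollary}

\begin{proof}
Under quasi-isotropy, $P_\Lambda$ is the uniform law. Fix $\alpha'>0$ and apply Theorem~\ref{t:main} to the monomials of degrees two and four. On $\{\hat q\ge q\}$, outside an event of probability $\alpha'$, these moments of $\widehat P$ are within $K'\Delta$ of the uniform ones, with $K'=K'(d,\alpha',q)$.

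Given the image, the $N(t_i)$ are independent with law $\widehat P$. On $\mathcal G_\delta$ we have $n\to\infty$ and $\sqrt n\,\Delta\to0$, uniformly as $\delta\to0$. Under the uniform law, the covariance of $\zeta\zeta^\top$ is $2/(d(d+2))$ times the identity on the traceless symmetric matrices, a space of dimension $k_d$. The central limit theorem for bounded triangular arrays bounds the upper limit by $\alpha'$, which is arbitrary.

The second assertion follows from the first, from Theorem~\ref{t:iff}, and from the fact that $\Sigma(\Lambda)=I/d$ only under quasi-isotropy.
\end{proof}

\section{Discussion}\label{s:disc}

\paragraph{Why the level does not matter.} Low frequencies make the effective threshold drift across the window. Because the Palm law is the same at every level, the bound on $\rho$ in Step~6 involves only $r'$ and $r''$ away from the near returns. This is why the rate is that of the gradient, however slowly $r$ itself decays.

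\paragraph{The Gaussian assumption.} The results hold for strictly increasing transformations of Gaussian fields, which have the same excursion sets. They cannot hold for all stationary fields. Rotating an anisotropic Gaussian field by an independent uniform rotation produces an isotropic field. So a test of level $\alpha$ over all isotropic stationary fields has power at most $\alpha$, on average over the orientation.

\paragraph{What is left open.} The value of $K$ that the proof would give is far too large for practical use, and Corollary~\ref{c:chi} avoids it only asymptotically and at the cost of a logarithmic factor. We do not know whether the logarithm in Part 2 of Theorem~\ref{t:rate} is needed. That theorem compares rates with the oracle; it is not a lower bound over all procedures. Finally, the image is observed here with unlimited resolution. This is what exposes components of arbitrarily high frequency, and a version for pixel images would have to restrict them.

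\appendix
\section{Spectral calculations}

\begin{lemma}\label{l:spec}
Under \eqref{A},
\[
\int_{2T}\big(|r'|^4+\|r''\|^2\big)\le C_d\,\lambda_2^2\,|T|\,\varepsilon_R^2 .
\]
Moreover, let $\Xi$ be the traceless part of $\Lambda^{-1/2}\widehat\Lambda\Lambda^{-1/2}$. Then $c\,\varepsilon_R^2\le\E\|\Xi\|_{\rm HS}^2\le C\varepsilon_R^2$, with constants depending only on $d$ and on the condition number of $\Lambda$.
\end{lemma}

\begin{proof}
By dilation, take $R=1$. For a finite positive measure $\nu$, put $\|\nu\|^2:=\sum_j\nu(C_j)^2$. If $\mu$ is a complex measure with $|\mu|\le\nu$, its Fourier transform satisfies
\[
\int_{2T}|\tilde\mu|^2\le C\int e^{-|t|^2/2}|\tilde\mu(t)|^2dt\le C\iint e^{-|\lambda-\lambda'|^2/2}\,d\nu(\lambda)\,d\nu(\lambda')\le C\|\nu\|^2 .
\]
Let $\nu:=|\lambda|^2F$, so that $\|\nu\|=\lambda_2\varepsilon_R$. The entries of $r''$ are transforms of measures dominated by $\nu$. The function $|r'|^2$ is the transform of a measure dominated by $(|\lambda|F)*(|\lambda|F)$. This is at most $\nu*F$, since $2|\lambda||\lambda'|\le|\lambda|^2+|\lambda'|^2$. Every translate of $\nu$ has norm at most $C\|\nu\|$, and $F$ is a probability measure. So $\|\nu*F\|\le C\|\nu\|$, and the first assertion follows.

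Let $B(t):=-\Lambda^{-1/2}r''(t)\Lambda^{-1/2}$. Wick's formula gives
\[
\E\|\Xi\|_{\rm HS}^2=\frac1{|T|^2}\int_{T\times T}\Big((\tr B)^2+\big(1-\tfrac2d\big)\tr B^2\Big)(t-s)\,ds\,dt .
\]
The upper bound follows from the first assertion. For the lower bound, keep only $(\tr B)^2$. The function $\tr B$ is the transform of $\nu':=(\lambda^\top\Lambda^{-1}\lambda)F\ge\nu/\lambda_2$. This term therefore equals
\[
\iint\prod_{i=1}^d\Big(\frac{\sin(\lambda-\lambda')_i}{(\lambda-\lambda')_i}\Big)^2d\nu'(\lambda)\,d\nu'(\lambda').
\]
Restricting to pairs $\lambda,\lambda'$ in the same cell bounds it below by $(\sin1)^{2d}\varepsilon_R^2$.
\end{proof}

\end{document}
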